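\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\AS}{\mathcal{A}_{\mathcal{S}}}
\newcommand{\risk}{\mathcal{R}_Z}
\newcommand{\emp}{\hat{\mathcal{R}}_{\mathcal{S}}}
\newcommand{\aout}{\alpha_{T_S^c}}

\title{A Short Proof of the Cluster Stability Bound on the\\
Generalization Error via Counting Occupied Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robustness-based bounds control the risk of a trained model through the
variation of its loss inside the clusters of a partition. Nuhu et al.\ recently
gave such a bound with separate terms for stable and unstable clusters. Its
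probabilistic content is imported from a multinomial inequality of Kawaguchi et
al., whose main difficulty is the mass of the clusters that contain no training
sample. We bound this mass directly, by a union bound over the possible sets of
occupied clusters. The result is a self-contained proof of about one page that
uses nothing beyond Markov's inequality. It keeps the stated logarithm
$\ln(2K/\delta)$ and yields an uncertainty term that is never larger than the
original. The clusters are taken to be independent of the training set, and the
coefficient of a stable--unstable pair is the sum of its two conditional losses,
as written in the original proof. Two examples show that the bound becomes false
if the independence is dropped or the sum is replaced by the conditional mean.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model whose loss changes little between similar inputs should perform on new
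data much as it does on its training set. Xu and Mannor \cite{xu} made this
precise by dividing the sample space into $K$ clusters. For $n$ training samples,
their bound adds to the empirical risk a robustness term and an uncertainty term
of order $\sqrt{K/n}$.

Both terms have since been refined. Kawaguchi et al.\ \cite{kawaguchi} showed
that, up to a logarithm, only the clusters occupied by the training set need to
be counted in the uncertainty term. Than et al.\ \cite{than} replaced the global
robustness term by a weighted average of local ones. Nuhu et al.\
\cite[Theorem~5]{nuhu} then split this average over $K$ stable and $K$ unstable
clusters. Their theorem is the subject of this paper.

The proofs in \cite{than,nuhu} both call on the multinomial concentration results
of \cite{kawaguchi}, and so does the later bound in \cite{thanphan}. A complete
proof along these lines therefore includes two technical appendices of
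\cite{kawaguchi}. We know of no shorter route in the literature. Our observation
is that the hardest step needs no concentration inequality: a given set of
clusters can be the occupied set only if all $n$ samples avoid its complement,
and the probability of that is explicit.

This paper contributes the following.
\begin{itemize}
\item We prove the cluster stability bound from first principles, for all $n$,
$K$ and $\delta\in(0,1)$, and for every learning algorithm.
\item The same proof tightens the part of the uncertainty term that comes from
unoccupied clusters.
\item We show by example that the two points on which we make the statement of
\cite{nuhu} precise cannot be settled the other way.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and reviews the existing argument.
Section~\ref{sec:main} states the results and compares the proofs, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proofs} contains all
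proofs, and Appendix~\ref{app:examples} the two examples.

\section{Preliminaries}\label{sec:prelim}

We first set up the vocabulary and symbols, then recall the bound to be proved
and locate its difficulty.

\subsection{Terminology Definitions}

\textbf{Stable and unstable clusters:} The sample space is a disjoint union
$\cZ=\hat{\cZ}\cup\widetilde{\cZ}$. The stable part $\hat{\cZ}$ is partitioned
into measurable clusters $\hat C_1,\dots,\hat C_K$, and the unstable part
$\widetilde{\cZ}$ into $\widetilde C_1,\dots,\widetilde C_K$. In \cite{nuhu}, a
point is unstable when many of its perturbations are misclassified. The proof
does not use this interpretation.

\medskip\noindent
\textbf{Missing mass:} A set is \emph{occupied} if it contains a training sample.
The \emph{missing mass} is the total probability of the unoccupied clusters.

\subsection{Notations}

The training set $\cS=(z_1,\dots,z_n)$ is drawn iid from a distribution
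$\mathbb P$ on $\cZ$, and $\AS\in\mathcal H$ is the model learned from it. For
each $h\in\mathcal H$, the loss $\ell(h,\cdot)$ is measurable, bounded and, as in
\cite{xu,kawaguchi}, nonnegative. The expected and empirical risks are
\[
\risk(h)=\mathbb E_{z\sim\mathbb P}[\ell(h,z)],\qquad
\emp(h)=\frac1n\sum_{r=1}^n\ell(h,z_r).
\]
Let $\hat n_j$ count the training samples in $\hat C_j$, let
$\hat T_S=\{j:\hat n_j\ge1\}$, and define the local margin
\[
\hat\epsilon_j(h)=\sup_{z,s\in\hat C_j}|\ell(h,z)-\ell(h,s)|.
\]
Define $\widetilde n_j$, $\widetilde T_S$ and $\widetilde\epsilon_j(h)$ likewise
from $\widetilde C_j$. The number of occupied clusters is
$N=|\hat T_S|+|\widetilde T_S|$.

It is convenient to list all the clusters as $D_1,\dots,D_{2K}$. We write
$p_i=\mathbb P(D_i)$, and $q_i$ for the fraction of training samples in $D_i$.
We set $\mu_i=\mathbb E[\ell(h,z)\mid z\in D_i]$, with $\mu_i=0$ if $p_i=0$.
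Finally,
\[
t=\frac{\ln(2K/\delta)}{n}.
\]

\subsection{Robustness-based generalization bounds}\label{sec:known}

The uncertainty term of \cite[Theorem~2]{kawaguchi} refers to a partition of
$\cZ$ into regions $C_k$ with coefficients $\alpha_k\ge0$. Let $n_k$ count the
training samples in $C_k$, let $T_S=\{k:n_k\ge1\}$, and let
$\aout=\max_{k\notin T_S}\alpha_k$, where an empty maximum is $0$. The term is
written $\mathcal Q_1\sqrt t+2\mathcal Q_2t$ in \cite{kawaguchi,nuhu}. Expanded,
it is
\begin{equation}\label{eq:u3}
u_3(K,\cS,\delta)=\sum_{k\in T_S}\alpha_k\Big(\sqrt{\frac{2tn_k}{n}}+2t\Big)
+\aout\sum_{k\in T_S}\Big(\sqrt{\frac{tn_k}{n}}+2t\Big).
\end{equation}
Theorem~5 of \cite{nuhu} asserts that, with probability at least $1-\delta$, the
model $h=\AS$ satisfies
\begin{equation}\label{eq:target}
\risk(h)\le\emp(h)+\sum_{j\in\hat T_S}\frac{\hat n_j}{n}\hat\epsilon_j(h)
+\sum_{j\in\widetilde T_S}\frac{\widetilde n_j}{n}\widetilde\epsilon_j(h)
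+u_3(K,\cS,\delta).
\end{equation}
That statement does not say how the regions in \eqref{eq:u3} are formed from the
$2K$ clusters. We treat two conventions at once, with the same value of $t$.
\begin{itemize}
\item \textbf{Paired:} $C_k=\hat C_k\cup\widetilde C_k$, and $\alpha_k$ is the
sum of the conditional losses $\mu_i$ of these two clusters. This is the formula
$\alpha_k=\hat\alpha_k+\widetilde\alpha_k$ of \cite[Appendix~A]{nuhu}.
\item \textbf{Unpaired:} each cluster is its own region, so $C_k=D_k$ and
$\alpha_k=\mu_k$.
\end{itemize}
The same appendix also equates the paired sum with
$\mathbb E[\ell(h,z)\mid z\in C_k]$. The two differ in general, and with the
latter \eqref{eq:target} is false (Example~\ref{ex:mean}). The proof there also
requires a fixed partition. This requirement has to cover the stable--unstable
split, since otherwise \eqref{eq:target} is again false
(Example~\ref{ex:dependent}).

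\subsection{The difficulty and its main causes}

The coefficients $\alpha_k$ depend on $\cS$ through $\AS$, so an inequality for
fixed coefficients does not apply. Bounding each $p_i-q_i$ separately solves this
problem but leaves two others.
\begin{itemize}
\item \textbf{Unoccupied clusters:} Their individual bounds add up to a quantity
that grows with $K$, whereas \eqref{eq:u3} sums only over occupied regions.
\item \textbf{Confidence budget:} The logarithm in $t$ pays for $2K$ events of
probability $\delta/(2K)$. One event per cluster appears to leave nothing for the
missing mass.
\end{itemize}

\section{Occupied Clusters and Generalization}\label{sec:main}

This section states the bound and the one lemma behind it, and then sets the
argument beside the earlier ones.

\subsection{Cluster Stability and Missing Mass based Bounds}

\begin{theorem}[Cluster Stability Bound]\label{thm:main}
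Let the $2K$ clusters be fixed before $\cS$ is drawn, and let $\delta\in(0,1)$.
With probability at least $1-\delta$, inequality \eqref{eq:target} holds for all
$h\in\mathcal H$, and so for $h=\AS$, under both conventions. It remains true
with $u_3$ replaced by
\begin{equation}\label{eq:ustar}
u_*=\sum_{k\in T_S}\alpha_k\Big(\sqrt{\frac{2tn_k}{n}}+2t\Big)
+\aout\min\{1,(N+1)t\}\ \le\ u_3(K,\cS,\delta).
\end{equation}
\end{theorem}

By conditioning, the theorem also covers clusters built from data independent of
$\cS$. All of its probabilistic content lies in the next lemma, which involves
neither the model nor the loss.

\begin{lemma}[Cluster Masses from Counts]\label{lem:mass}
Let $D_1,\dots,D_m$ be a fixed partition of $\cZ$, with probabilities $p_i$ and
empirical frequencies $q_i$, and let $N$ be the number of occupied clusters. Let
$\delta\in(0,1)$ and $t=\ln(m/\delta)/n$. With probability at least $1-\delta$,
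\begin{align}
p_i-q_i&\le\sqrt{2tq_i}+2t\qquad\text{for } i=1,\dots,m,\label{eq:cell}\\
\sum_{i:\,q_i=0}p_i&\le(N+1)t.\label{eq:missing}
\end{align}
\end{lemma}

Corollary~1 of \cite{nuhu} drops the stable term when the loss on $\hat{\cZ}$ is
negligible. The following version states the exact price of doing so.

\begin{corollary}[Unstable Clusters Only]\label{cor:unstable}
In the setting of Theorem~\ref{thm:main}, let
$\rho(h)=\mathbb E[\ell(h,z)\mathbf 1\{z\in\hat{\cZ}\}]$. With probability at
least $1-\delta$, for all $h\in\mathcal H$,
\[
\risk(h)\le\emp(h)
+\sum_{j\in\widetilde T_S}\frac{\widetilde n_j}{n}\widetilde\epsilon_j(h)
+u_3(K,\cS,\delta)+\rho(h).
\]
\end{corollary}

\begin{remark}[Comparison of Uncertainty Terms]
Suppose that the occupied clusters hold equally many samples. In the unpaired
convention, the factor multiplying $\aout$ is $\sqrt{Nt}+2Nt$ in $u_3$ and at
most $(N+1)t$ in $u_*$. Run on a single partition into $m=K$ clusters, our proof
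also gives \cite[Theorem~2]{kawaguchi} and \cite[Theorem~4]{than}, with
$\ln(K/\delta)$ in place of $\ln(2K/\delta)$.
\end{remark}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{nuhu} rearranges the generalization gap and then cites
\cite{kawaguchi} for the probabilistic step. One can shorten the rearrangement by
applying \cite[Theorem~4]{than} to all $2K$ clusters. That shortcut still rests
on \cite{kawaguchi}, and it gives only the weaker logarithm $\ln(4K/\delta)$.

The argument of \cite{kawaguchi} starts from the multinomial moment generating
function and derives upper and lower tail bounds for fixed coefficients. It then
passes to sample-dependent coefficients and eliminates the unknown $p_i$. Both
tails are needed because the missing mass is rewritten as
$\sum_{i:\,q_i>0}(q_i-p_i)$ and controlled through the overcounts of the occupied
clusters. In our proof, the two displays \eqref{eq:avoid} and \eqref{eq:union}
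replace that analysis. No upper tail and no weighted multinomial inequality is
used.

The other ingredients are known. Comparing the loss with its cluster means goes
back to \cite{xu}, and weighting the margins by sample counts to \cite{than}. The
separation of occupied from unoccupied clusters comes from \cite{kawaguchi}, as
does the use of an estimate like \eqref{eq:cell}, which is a form of Chernoff's
bound \cite{chernoff}. Our proof of \eqref{eq:missing} is the Occam's razor
argument \cite{blumer} with nonuniform weights \cite{mcallester}, applied to
unions of clusters. Other bounds on the missing mass appear in
\cite{ms,roos,mourtada}. What we add is the use of the Occam argument for this
problem, and the observation that it costs no extra confidence.

\section{Conclusion}\label{sec:conclusion}

The cluster stability bound follows from one binomial tail estimate and a count
of the possible occupied sets, with no loss in its constants.

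The model may depend arbitrarily on the training set, but the clusters may not.
The experiments in \cite{nuhu} derive the stable--unstable split from the trained
model, so Theorem~\ref{thm:main} does not certify the values reported there. By
Example~\ref{ex:dependent}, a guarantee for such splits needs fresh data, further
assumptions or an additional term. Finding a useful term of this kind is a
natural next question.

\appendix
\section{Proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:mass} and
Corollary~\ref{cor:unstable}}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:mass} with $m=2K$, and take any $h$. For a
training sample $s\in D_i$, the mean $\mu_i$ exceeds $\ell(h,s)$ by at most the
margin of $D_i$. Averaging over the $n$ samples gives
\[
\sum_i q_i\mu_i\le\emp(h)+\sum_{j\in\hat T_S}\frac{\hat n_j}{n}\hat\epsilon_j(h)
+\sum_{j\in\widetilde T_S}\frac{\widetilde n_j}{n}\widetilde\epsilon_j(h).
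\]
Since $\risk(h)=\sum_i p_i\mu_i$, it remains to show that
$\sum_i\mu_i(p_i-q_i)\le u_*\le u_3$.

In both conventions a region $C_k$ consists of at most two clusters, whose means
$\mu_i\ge0$ sum to $\alpha_k$. The clusters of an occupied region have
$q_i\le n_k/n$, so by \eqref{eq:cell} they contribute at most
$\alpha_k(\sqrt{2tn_k/n}+2t)$. The clusters of unoccupied regions have $q_i=0$
and $\mu_i\le\aout$, so by \eqref{eq:missing} they contribute at most
$\aout\min\{1,(N+1)t\}$ in total. These contributions add up to $u_*$. Finally,
$u_*\le u_3$ because $N\le2|T_S|$ and $\sum_{k\in T_S}\sqrt{n_k/n}\ge1$ give
\[
\min\{1,(N+1)t\}\le Nt+\min\{1,t\}\le2|T_S|t+\sqrt t
\le\sum_{k\in T_S}\Big(\sqrt{\frac{tn_k}{n}}+2t\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Put $\eta=e^{-nt}=\delta/m$.

\emph{Each inequality in \eqref{eq:cell} fails with probability at most $\eta$.}
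Drop the index $i$ and assume $p>0$, the case $p=0$ being trivial. For
$\lambda>0$,
\[
\mathbb E\,e^{\lambda n(p-q)}=e^{\lambda np}(1-p+pe^{-\lambda})^n
\le e^{np(\lambda-1+e^{-\lambda})}\le e^{np\lambda^2/2}.
\]
Markov's inequality with $\lambda=\sqrt{2t/p}$ gives
$\Pr(p-q>\sqrt{2tp})\le\eta$. If instead $0<p-q\le\sqrt{2tp}$, dividing by
$\sqrt p+\sqrt q$ gives $\sqrt p\le\sqrt q+\sqrt{2t}$, and hence
$p-q\le\sqrt{2tp}\le\sqrt{2tq}+2t$.

\emph{Inequality \eqref{eq:missing} fails with probability at most $2\eta$.}
It fails exactly when the occupied indices form a set $U$ with
$\sum_{i\notin U}p_i>(|U|+1)t$. For any fixed such $U$,
\begin{equation}\label{eq:avoid}
\Pr(\text{the occupied set is }U)\le\Big(1-\sum_{i\notin U}p_i\Big)^n
\le e^{-n(|U|+1)t}=\eta^{|U|+1}.
\end{equation}
The failure probability is therefore at most
\begin{equation}\label{eq:union}
\sum_{U\subseteq\{1,\dots,m\}}\eta^{|U|+1}-\eta
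=\eta\big((1+\eta)^m-1\big)\le\eta(e^{\delta}-1)\le2\eta,
\end{equation}
where $\eta$ is subtracted because the occupied set is never empty.

\emph{The total is at most $\delta$.}
Call a cluster \emph{light} if $p_i\le2t$. A light cluster always satisfies
\eqref{eq:cell}. So if at least two clusters are light, the total failure
probability is at most $(m-2)\eta+2\eta=\delta$. If at most one is light, then
\eqref{eq:cell} implies \eqref{eq:missing}: it forces every unoccupied cluster to
be light, so the missing mass is at most $2t\le(N+1)t$. In this case the total
failure probability is at most $m\eta=\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unstable}]
Apply Theorem~\ref{thm:main} to the loss
$\ell(h,z)\mathbf 1\{z\in\widetilde{\cZ}\}$. Its expected risk is
$\risk(h)-\rho(h)$. Its stable margins vanish and its unstable margins are those
of $\ell$. Its empirical risk and its coefficients $\alpha_k$ are at most those
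of $\ell$, and $u_3$ is nondecreasing in each $\alpha_k$.
\end{proof}

\section{Additional results: two readings under which the bound
fails}\label{app:examples}

Fix any $K\ge1$ and $\delta\in(0,1)$, so that $t\to0$ as $n\to\infty$. In both
examples the inputs are integers, the true label is constant, and the loss is
$0$--$1$. The classifier rounds its input to the nearest integer, and
perturbations have size less than $1/2$. A point is then stable exactly when it
is classified correctly. The loss is $0$ on $\hat{\cZ}$ and $1$ on
$\widetilde{\cZ}$, so all margins vanish.

\begin{example}[Conditional mean in place of the sum]\label{ex:mean}
Let $p=n^{-2}$. For $k=1,\dots,K$, give $\hat C_k=\{2k-1\}$ mass $(1-p)/K$ and
$\widetilde C_k=\{2k\}$ mass $p/K$. Take the fixed classifier that is correct
exactly on odd inputs. Its risk is $p$. Suppose that $\alpha_k$ is read as the
conditional mean of the loss on $\hat C_k\cup\widetilde C_k$, which is also $p$.
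With probability at least $1-1/n-K(1-1/K)^n$, the training set contains no even
input and meets every pair. Then \eqref{eq:target} implies
\[
p\le u_3\le p\,\big(\sqrt{2Kt}+2Kt\big),
\]
which is false for large $n$. Under this reading the bound fails with probability
tending to $1$, although the clusters are fixed.
\end{example}

\begin{example}[A split that depends on the training set]\label{ex:dependent}
Let the input be uniform on $\{1,\dots,2n\}$, and let $\AS$ be correct exactly on
the inputs that occur in $\cS$. Fix any partition into $K$ sets, and split each
set into its stable and unstable parts under $\AS$. Then $\emp(\AS)=0$ and
$\risk(\AS)\ge1/2$. Under either convention, and under the reading of
Example~\ref{ex:mean}, we have $\alpha_k\le1$ and $|T_S|\le2K$. By the
Cauchy--Schwarz inequality,
\[
u_3\le(1+\sqrt2)\sqrt{2Kt}+8Kt\longrightarrow0 .
\]
For large $n$, inequality \eqref{eq:target} therefore fails for every training
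set.
\end{example}

\end{document}
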